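# A Short Convergence Proof for Scenario Tree Approximations of Linear Multi-stage Stochastic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of the theorem of Heitsch and Römisch on scenario trees built from partitions and empirical probabilities. It concerns linear multi-stage programs with random costs or right-hand sides (or both), under suitable moment conditions and local conditions of relatively complete recourse and level-boundedness. The optimal values converge almost surely if first the sample size and then the fineness of the partitions tend to infinity. The proof uses an exact penalty function in place of filtration distances, and four hypotheses of the original theorem turn out to be unnecessary.

## 1 Introduction

Multi-stage stochastic programs are usually solved after replacing their input process by a scenario tree. This changes both the data and the information available to the decisions, and a convergence proof has to control both changes. Existing approaches rely on

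- epi-convergence of discretizations (Pennanen 2005, 2009) or convergence of σ-fields (Carpentier et al. 2009),
- approximation in the nested or adapted Wasserstein distance (Backhoff et al. 2022; Acciaio and Hou 2023; Pflug and Pichler 2026),
- stability with respect to the sum of an $L_r$-distance and a filtration distance (Heitsch et al. 2006).

Heitsch and Römisch (2011, theorem 3) take the third approach. They partition the sample space stage by stage, select a nonanticipative scenario in each cell, estimate the cell probabilities by sampling, and prove that the optimal values converge. Their proof applies the stability theorem of Heitsch et al. (2006) twice. It also needs convergence of conditional expectations, the portmanteau theorem, a Skorokhod representation, and an estimate for a second filtration distance. We know of no other proof of their theorem.

The proof below uses none of these tools. It rests on two observations. First, the constraints can be moved into the objective with one penalty constant for all inputs near the original one. Each decision then only has to be nonanticipative, and such decisions are easily transferred between the original program and its discretization. Second, changing the positive probabilities on a fixed tree changes only the cost vector of a finite linear program. Apart from an error bound whose proof is included, we need only textbook facts on polyhedra and integration, and the strong law of large numbers.

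Several ingredients have earlier sources. The error bound is due to Hoffman (1952). Feasible decisions are constructed stage by stage in Heitsch et al. (2006). For a fixed filtration, Dentcheva and Ruszczyński (2020, theorem 4.2 and proof of theorem 4.3) combine such a construction with exact penalization (Clarke 1983, proposition 2.4.3) to derive optimality conditions. Our Proposition 1 is a linear version of their argument that is uniform in the input. Continuous decision rules serve to compare a program with its discretizations in Pennanen (2005, 2009), and Proposition 4 is an instance of classical linear programming sensitivity. Our contribution is to combine these ideas into a direct proof, which is given in Sections 2 and 3.

To state the model, let $\xi=(\xi_t)_{t=1}^T$ be an $\mathbb R^d$-valued process on $(\Omega,\mathcal F,\mathbb P)$ with distribution $P$ and deterministic $\xi_1$. Write $\xi^t=(\xi_1,\dots,\xi_t)$. We consider

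$$
\min\left\{\mathbb E\sum_{t=1}^T\langle b_t(\xi_t),x_t\rangle\ \middle|\ 
\begin{array}{l}
x_t \text{ is } \sigma(\xi^t)\text{-measurable},\ x_t\in X_t,\\
A_{t,0}x_t+A_{t,1}x_{t-1}=h_t(\xi_t)\quad(t=1,\dots,T)
\end{array}\right\},\tag{1}
$$

where $x_0=0$, the sets $X_t\subseteq\mathbb R^{m_t}$ are polyhedral, $b_t$ and $h_t$ are affine, and the constraints hold almost surely. The matrices are deterministic. This is the full scope of the theorem of Heitsch and Römisch: it assumes that decisions lie in $L_{r'}$ with $r'<\infty$, whereas their convention (14.2) sets $r'=\infty$ for random technology matrices.

## 2 Exact Penalization of Multi-stage Stochastic Programs

Let $|\cdot|$ be the Euclidean norm, $\|\cdot\|_p$ the norm of $L_p=L_p(\Omega,\mathcal F,\mathbb P)$, and $c^-=\max\{-c,0\}$ componentwise. Inputs belong to $L_r$ and decisions to $L_{r'}$, where

$$
\begin{cases}
1<r<\infty,\ r'=\frac r{r-1} & \text{if only costs are random},\\
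1\le r=r'<\infty & \text{if only right-hand sides are random},\\
r=r'=2 & \text{if both are random}.
\end{cases}\tag{2}
$$

Describing $X_t$ and the equations by inequalities, we write the constraints of stage $t$ for an input $\eta\in L_r$ as

$$
W_tx_t+V_tx_{t-1}\le g_t(\eta_t),
$$

with $g_t$ affine. We abbreviate the constraints of all stages by $Ax\le g(\eta)$ and put $b(\eta)=(b_t(\eta_t))_{t=1}^T$. Let $q$ be the exponent conjugate to $r'$. In each case of (2), the maps

$$
b:L_r\to L_q\quad\text{and}\quad g:L_r\to L_{r'}\quad\text{are Lipschitz continuous}.\tag{3}
$$

Indeed, $b$ is constant or $q=r$, and $g$ is constant or $r'=r$.

The nonanticipative decisions, the feasible set and the objective are

$$
\begin{aligned}
\mathcal N(\eta)&=\times_{t=1}^T L_{r'}(\Omega,\sigma(\eta^t),\mathbb P;\mathbb R^{m_t}),\\
\mathcal X(\eta)&=\{x\in\mathcal N(\eta):Ax\le g(\eta)\text{ a.s.}\},\\
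F(\eta,x)&=\mathbb E\langle b(\eta),x\rangle .
\end{aligned}
$$

Let $v(\eta)$ be the infimum of $F(\eta,\cdot)$ on $\mathcal X(\eta)$, and let $S_\varepsilon(\eta)=\{x\in\mathcal X(\eta):F(\eta,x)\le v(\eta)+\varepsilon\}$. We use the three conditions of Heitsch and Römisch (2011), with a common, sufficiently small ball $U=\{\eta\in L_r:\|\eta-\xi\|_r\le\delta\}$, $\delta>0$.

**(A1)** The exponents satisfy (2), and $\xi\in L_r$.

**(A2)** Let $\eta\in U$ and $2\le t\le T$. Whenever $x_\tau\in L_{r'}(\Omega,\sigma(\eta^\tau),\mathbb P)$, $\tau<t$, satisfy the constraints of the first $t-1$ stages, some $x_t\in L_{r'}(\Omega,\sigma(\eta^t),\mathbb P)$ satisfies those of stage $t$.

**(A3)** The value $v(\eta)$ is finite for all $\eta\in U$, and for some $\varepsilon_0>0$ the sets $S_{\varepsilon_0}(\eta)$, $\eta\in U$, lie in one bounded subset of $L_{r'}$.

We begin with Hoffman's bound, in a form that also settles measurability.

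**Lemma 1** *For every matrix $W$ there are a constant $H$ and a Borel map $\pi$ such that*

$$
W\pi(c)\le c\quad\text{and}\quad|\pi(c)|\le H|c^-|
$$

*whenever the system $Wu\le c$ is solvable.*

*Proof* Let $u$ be the shortest solution, and suppose that $u\neq0$. By the optimality conditions, $-u$ is a nonnegative combination of rows that are active at $u$. By Carathéodory's theorem, these rows may be taken linearly independent. If $I$ is their index set, then

$$
u=-W_I^\top\lambda,\qquad\lambda\ge0,\qquad W_Iu=c_I .
$$

There are finitely many such $I$, so $|\lambda|\le H|u|$ with $H$ depending only on $W$. Hence

$$
|u|^2=-\langle\lambda,c_I\rangle\le H|u|\,|c^-|.
$$

Moreover, $u=W_I^\top(W_IW_I^\top)^{-1}c_I$. Thus the shortest solution is always among finitely many linear functions of $c$, including the zero function. Let $\pi(c)$ be the shortest of these candidates that solves the system, and $\pi(c)=0$ if none does. This map is Borel. □

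For $\eta\in U$ and $y\in L_{r'}$ we define the penalized objective

$$
G(\eta,y)=F(\eta,y)+M\,\|(g(\eta)-Ay)^-\|_{r'} .
$$

**Proposition 1** *Under (A1)–(A3) there is a constant $M\ge0$ such that*

$$
v(\eta)=\inf_{y\in\mathcal N(\eta)}G(\eta,y)\qquad\text{for all }\eta\in U.\tag{4}
$$

*Proof* Since $G=F$ at feasible decisions, it suffices to show $v(\eta)\le G(\eta,y)$ for $y\in\mathcal N(\eta)$. Let $s=g(\eta)-Ay\in L_{r'}$ be the slack, with blocks $s_1,\dots,s_T$. With $\pi_t$ and $H_t$ given by Lemma 1 for $W_t$, define

$$
u_0=0,\qquad u_t=\pi_t(s_t-V_tu_{t-1})\quad(t=1,\dots,T).
$$

Then $u_t$ is $\sigma(\eta^t)$-measurable, and the constraints of stage $t$ for $y+u$ read

$$
W_tu_t\le s_t-V_tu_{t-1}.\tag{5}
$$

Suppose that $u_1,\dots,u_{t-1}$ belong to $L_{r'}$ and satisfy their constraints. Then (5), as a system in $u_t$, is almost surely solvable. This follows from (A2) if $t\ge2$, and from $\mathcal X(\eta)\ne\emptyset$ if $t=1$. By Lemma 1, our $u_t$ satisfies (5) and

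$$
|u_t|\le H_t\big(|s_t^-|+|V_tu_{t-1}|\big)\quad\text{a.s.}
$$

In particular $u_t\in L_{r'}$. By induction, $y+u\in\mathcal X(\eta)$ and $|u|\le K|s^-|$, where $K$ depends only on the matrices. Hölder's inequality gives

$$
v(\eta)\le F(\eta,y+u)\le F(\eta,y)+K\|b(\eta)\|_q\|s^-\|_{r'} .
$$

We may therefore take $M=K\sup_{\eta\in U}\|b(\eta)\|_q$, which is finite by (3). □

We fix this $M$. The function $G$ is continuous: by (3), Hölder's inequality and $|c^--\tilde c^-|\le|c-\tilde c|$, there is a constant $L$ with

$$
|G(\eta,y)-G(\xi,z)|\le L\big(\|y-z\|_{r'}+(1+\|z\|_{r'})\,\|\eta-\xi\|_r\big)\tag{6}
$$

for all $\eta\in U$ and $y,z\in L_{r'}$.

## 3 Convergence of Tree Approximations

An input $\eta$ is called *$\xi$-adapted* if $\sigma(\eta^t)\subseteq\sigma(\xi^t)$ up to null sets for every $t$. In that case $\mathcal N(\eta)\subseteq\mathcal N(\xi)$.

**Proposition 2** *Assume (A1)–(A3). If $\xi$-adapted inputs $\xi^{(n)}$ converge to $\xi$ in $L_r$, then $v(\xi^{(n)})\to v(\xi)$.*

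*Proof* We may assume that $\xi^{(n)}\in U$ for all $n$.

For the lower bound, choose $x^{(n)}\in S_{\varepsilon_0/n}(\xi^{(n)})$. These decisions belong to $\mathcal N(\xi)$ and are bounded in $L_{r'}$ by (A3). Hence (4) and (6) give

$$
v(\xi)\le G(\xi,x^{(n)})=G(\xi^{(n)},x^{(n)})+o(1)=v(\xi^{(n)})+o(1).
$$

For the upper bound, take bounded continuous functions $\varphi_t:\mathbb R^{td}\to\mathbb R^{m_t}$ and put

$$
z_t=\varphi_t(\xi_1,\dots,\xi_t),\qquad z_t^{(n)}=\varphi_t(\xi_1^{(n)},\dots,\xi_t^{(n)}).
$$

The decisions $z^{(n)}\in\mathcal N(\xi^{(n)})$ are uniformly bounded and converge to $z$ in probability, hence in $L_{r'}$. Again by (4) and (6),

$$
\limsup_{n\to\infty}v(\xi^{(n)})\le\lim_{n\to\infty}G(\xi^{(n)},z^{(n)})=G(\xi,z).
$$

As $r'<\infty$, bounded continuous functions are dense in $L_{r'}$ of the distribution of $\xi^t$. So the decisions $z$ of this form are dense in $\mathcal N(\xi)$. By (6) and (4), the infimum of $G(\xi,z)$ over them is $v(\xi)$. □

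### 3.1 Discretization of the Input Process

We recall the construction of Heitsch and Römisch (2011); in this subsection any norm on $\mathbb R^d$ may be used. For each $t$ and $n$, let $\mathcal D_t^{(n)}$ be a family of Borel subsets of the support of $\xi_t$ with the following properties.

**(C1)** Its members are pairwise disjoint.

**(C2)** It is finite, and $\xi_t$ lies in its union almost surely.

**(C3)** The numbers $\delta_{t,n}=\sup\{|a-a'|:a,a'\in D_t\in\mathcal D_t^{(n)},\ |a|,|a'|\le n\}$ tend to zero as $n\to\infty$.

The nonempty products $D=D_1\times\dots\times D_T$ with $D_t\in\mathcal D_t^{(n)}$ are the *cells* of level $n$. To each cell we assign a scenario whose $t$th component depends only on $D_1,\dots,D_t$ and $n$, and satisfies

$$
\hat\xi_t^{D_1,\dots,D_t,n}\in D_t,\qquad
|\hat\xi_t^{D_1,\dots,D_t,n}|\le C\max\Big\{1,\inf_{a\in D_t}|a|\Big\}\tag{7}
$$

for a fixed constant $C\ge1$. Distinct cells of one level have distinct scenarios. Let $\xi^{(n)}$ be the scenario of the cell of level $n$ that contains $\xi$.

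**Proposition 3** *If $\xi\in L_r$, and (C1)–(C3) and (7) hold, then the $\xi^{(n)}$ are $\xi$-adapted and converge to $\xi$ in $L_r$.*

*Proof* By construction, $\xi_t^{(n)}$ is a Borel function of $\xi^t$. Both $|\xi_t|$ and $|\xi_t^{(n)}|$ are at most $R_t=C\max\{1,|\xi_t|\}\in L_r$. Hence $|\xi_t^{(n)}-\xi_t|\le\delta_{t,n}$ as soon as $n\ge R_t$, and dominated convergence applies. □

### 3.2 Perturbation of the Probabilities

For an input with finitely many scenarios, (1) is a finite linear program determined by the distribution of the input. Scenarios of probability zero play no role.

**Proposition 4** *Assume (A1) and (A3). Let $\eta\in U$ have the distinct scenarios $a^1,\dots,a^N$ with probabilities $p_i>0$. Let $\eta^{(k)}$ be inputs, on arbitrary probability spaces, having the same scenarios with probabilities $p_i^{(k)}\to p_i$. Then $v(\eta^{(k)})\to v(\eta)$.*

*Proof* For large $k$ all $p_i^{(k)}$ are positive. The programs for $\eta$ and $\eta^{(k)}$ then have the same feasible polyhedron $Q$. It consists of the vectors $(x^1,\dots,x^N)$ with $Ax^i\le g(a^i)$ for all $i$, and $x_t^i=x_t^j$ whenever $a^i$ and $a^j$ agree up to stage $t$. The cost vectors $c^{(k)}=(p_i^{(k)}b(a^i))_i$ converge to the cost vector $c=(p_ib(a^i))_i$.

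By the Minkowski–Weyl theorem (Schrijver 1986, chapter 7),

$$
Q=\operatorname{conv}\{e_j\}+\operatorname{cone}\{w_l\}
$$

for finitely many points $e_j$ and finitely many (possibly no) directions $w_l\ne0$. We have $\langle c,w_l\rangle>0$ for every $l$, since otherwise the nonempty bounded set $S_{\varepsilon_0}(\eta)$ would contain a ray. These strict inequalities also hold for $c^{(k)}$ when $k$ is large. Thus

$$
v(\eta^{(k)})=\min_j\langle c^{(k)},e_j\rangle\longrightarrow\min_j\langle c,e_j\rangle=v(\eta).\qquad\square
$$

### 3.3 Convergence of the Sampled Trees

The following procedure is Algorithm 1 of Heitsch and Römisch (2011).

**Algorithm 1**

*Step 1.* Fix families $\mathcal D_t^{(n)}$ satisfying (C1)–(C3) and scenarios satisfying (7).

*Step 2.* Draw independent samples $\zeta^1,\zeta^2,\dots$ from $P$, defined on a probability space $(\Omega^*,\mathcal F^*,\mathbb P^*)$.

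*Step 3.* Define the tree process $\xi_{\rm tr}^{(n,k)}$ by giving the scenario of each cell $D$ of level $n$ the probability $P^{(k)}(D)=\frac1k\#\{j\le k:\zeta^j\in D\}$.

**Theorem 1** *Assume (A1)–(A3), and let $\xi_{\rm tr}^{(n,k)}$ be constructed by Algorithm 1. Then, $\mathbb P^*$-almost surely, $\lim_{k\to\infty}v(\xi_{\rm tr}^{(n,k)})=v(\xi^{(n)})$ for all sufficiently large $n$, and*

$$
\lim_{n\to\infty}\Big(\lim_{k\to\infty}v(\xi_{\rm tr}^{(n,k)})\Big)=v(\xi).\tag{8}
$$

*Proof* There are countably many cells in all. So, outside one $\mathbb P^*$-null set, every sample lies at each level in a cell of positive $P$-probability, and $P^{(k)}(D)\to P(D)$ for every cell $D$ by the strong law of large numbers.

By Proposition 3, $\xi^{(n)}\in U$ for all large $n$. For these $n$, Proposition 4 with $\eta=\xi^{(n)}$ shows that the inner limit equals $v(\xi^{(n)})$. Propositions 2 and 3 give $v(\xi^{(n)})\to v(\xi)$. □

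Theorem 1 contains theorem 3 of Heitsch and Römisch (2011), which reaches (8) under four further hypotheses:

- the set $X_1$ is bounded,
- their two filtration distances satisfy the local comparison inequality (14.21),
- each partition refines the preceding one,
- the boundaries of the sets $D_t$ have probability zero.

Like their theorem, Theorem 1 gives no rate of convergence. The quantitative estimate of Heitsch et al. (2006) is a separate result, which is neither used nor reproved here.
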